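# The Price of Thrift in Multistage Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multistage $k$-robust covering, the set of possible demands shrinks from day to day while prices rise. Gupta, Nagarajan and Vazirani gave "thrifty" algorithms, which buy on only two days. They asked whether their guarantees for graph problems can be improved, or traded against the number of days used.

For Steiner tree and Steiner forest we show that there is a barrier at $2$. For every horizon $T\ge2$ and every $\epsilon>0$, there are instances where a strategy that always skips even one intermediate day loses a factor $2-\epsilon$. For Steiner tree and every fixed $s\ge 2$, the worst-case loss from buying on only $s$ days is $2+\Theta_s(1/\lambda_1)$, where $\lambda_1$ is the inflation on day one. Minimum cut has no such barrier: for $\lambda_1\geq 2$, some two-day strategy loses only a factor $1+O(1/\log\lambda_1)$. The lower bounds need no complexity assumption. The upper bounds just stated are existential, and their proofs also give polynomial-time algorithms with larger constant ratios.

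## 1 Introduction

This paper measures what a planner loses by acting on only a few of the available days. We use the model of Gupta, Nagarajan and Vazirani [GNV13]. On each day $j$ the planner sees a set of $k_j$ candidates that contains all the eventual demands, and may buy edges at $\lambda_j$ times their base cost. The aim is to minimize the worst-case total payment.

For Steiner tree, Steiner forest and minimum cut, [GNV13] gave $O(\min\{T,\log n,\log\lambda_{\max}\})$-approximations that buy only on day $0$ and on one later day. They conjectured that constant ratios are possible. They also asked about a tradeoff between the ratio and the number of days used.

To see why a single day can matter, consider a graph in which any $k$ vertices have a common neighbor, but no small set is dominating. Once only $k$ candidates remain, connecting their common neighbor puts all of them at distance $1$ from the solution. A day earlier we do not know which neighbor to connect, and a day later it may be too expensive. Missing the right day leaves some demands at distance $2$. We will place such a deadline on every intermediate day, while keeping the total cost of meeting the deadlines small.

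**Our Results.** An *$s$-day strategy* buys on at most $s$ days in every run, and may choose these days adaptively. The *price of thrift* $\pi_s(\lambda)$ is the supremum, over instances with $\lambda_1=\lambda$, of the ratio between the cost of the best $s$-day strategy and the optimum. For all $s\ge2$ and $\lambda\ge1$ we prove the following bounds, where $c_s=1/(12\cdot4096^s)$.

| Problem | Lower bound on $\pi_s(\lambda)$ | Upper bound on $\pi_s(\lambda)$ |
|---|---|---|
| Steiner tree | $2+c_s/\lambda$ | $2+2/\lambda$ |
| Steiner forest | $2+c_s/\lambda$ | $4+12/\lambda$ |
| Minimum cut | $1$ (trivial) | $1+O(1/\log\lambda)$, for $\lambda\ge2$ |

Thus no fixed number of days achieves ratio $2$ for Steiner tree. Going from two days to any other fixed number changes neither the leading constant nor the order of the error term.

The barrier persists even if almost all days are used. Suppose prices grow by a factor $\gamma\ge2$ each day. Two days then give ratio $2+2/\gamma$ for Steiner tree, while a strategy that skips $\delta T$ of the intermediate days cannot guarantee less than $2-28/(\delta\gamma)$. So as inflation grows, the tradeoff asked about in [GNV13] disappears for this problem.

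The strategies behind the upper bounds use the day-$0$ purchase of an optimal strategy. Without it, the same proofs give polynomial-time thrifty algorithms with ratios $4$ for Steiner tree, $16$ for Steiner forest and $O(1)$ for minimum cut. This confirms the conjecture of [GNV13].

Our hard instances are very large, and we do not optimize their size. We leave open the limiting constant for Steiner forest, and the true dependence on $s$ when $\lambda$ is fixed.

**Related Work.** Approximation algorithms for demand-robust covering began with Dhamdhere et al. [DGRS05], and the $k$-robust model is due to Feige et al. [FJMM07]. Constant ratios for the two-stage graph problems appear in [KKMS08, GNR14].

The closest work is [GNV13], which contains two negative examples, both for set cover. In one, exact optimality requires many days. In the other, thrift loses a polynomial factor under more general uncertainty sets. We know of no published lower bound on the price of thrift for the graph problems. Limits on the number of plan revisions have also been studied in multistage stochastic programming [WER26].

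Our gadget is built from the digraphs of Anbalagan et al. [AHL+15]. These rest on a theorem of Haight [Hai73], and are high-girth relatives of the tournaments of Erdős [Erd63]. Our strategies follow the net-and-threshold template of [GGR06, KKMS08, GNR14, GNV13]. We analyze them using one random scenario sequence, in place of the induction over stages in [GNV13]. Balancing inflation against a sampling probability is in the spirit of boosted sampling [GPRS04].

**Notation.** An instance consists of a connected graph $G=(U,E)$ with edge costs $c\ge0$, a set of $n$ possible demands, sizes $n=k_0\ge\dots\ge k_T\ge1$, and inflations $1=\lambda_0\le\dots\le\lambda_T$. All data are rational.

- In *Steiner tree*, the demands are the vertices, to be connected to each other. We assume $k_T\ge2$, since otherwise the optimum is zero.
- In *Steiner forest*, the demands are given vertex pairs, each to be connected.
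- In *minimum cut*, the demands are the vertices other than a root $\rho$, to be separated from $\rho$.

A *scenario sequence* consists of demand sets $A_1,\dots,A_T$ with $|A_j|=k_j$. A *strategy* buys an edge set $\phi_j(A_1,\dots,A_j)$ on each day $j=0,\dots,T$, paying $\lambda_jc(\phi_j)$. Its purchases must satisfy all demands in $\bigcap_jA_j$. It is *idle* on day $j$ if $\phi_j=\emptyset$. Its *cost* is its largest total payment over all sequences, and $\mathsf{Opt}$ is the least possible cost. We write $\partial S$ for the set of edges with exactly one end in $S$.

## 2 Lower Bounds for Steiner Tree and Steiner Forest

Both theorems of this section hold for Steiner tree and for Steiner forest.

**Theorem 2.1.** *Let $T\ge2$, $\gamma\ge2$ and $0<\delta<1$. There is an instance with $\lambda_j=\gamma^j$ on which the following holds. Any strategy that, on every sequence, is idle on at least $\delta T$ of the days $1,\dots,T-1$ costs at least $\left(2-\frac{28}{\delta\gamma}\right)\mathsf{Opt}$.*

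Taking $\delta=1/T$ and $\gamma\ge28T/\epsilon$ shows that one idle day can cost a factor $2-\epsilon$.

**Theorem 2.2.** *For all $s\ge2$ and $\lambda\ge1$, there is an instance with $\lambda_1=\lambda$ on which every $s$-day strategy costs at least $(2+c_s/\lambda)\,\mathsf{Opt}$.*

The two theorems come from the same construction.

**Lemma 2.3.** *Fix $T\ge2$, inflations $\lambda_1,\dots,\lambda_T$, and integers $m\ge1$ and $n_1,\dots,n_{T-1}\ge3$. Write $\Lambda=\lambda_T$. There is an instance with these inflations such that*
$$\mathsf{Opt}\le2\Lambda+2\sum_{j=1}^{T-1}\lambda_jn_j. \tag{1}$$
*Moreover, for each strategy of cost less than $6\Lambda$, there is a sequence on which both (a) and (b) hold:*

*(a) $C\ge P+4\Lambda$, or $P\ge\frac12\sum_{j\in I}(n_j-1)\lambda_{j+1}$.*

*(b) $C\ge(4+2/m)\Lambda$, or $P\ge\frac12\sum_{j\in I}(n_j-1)\min\{\lambda_{j+1},m\}$.*

*Here $C$ is the total payment on the sequence, $P$ is the payment before day $T$, and $I$ is the set of idle days in $\{1,\dots,T-1\}$.*

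We first deduce the theorems. Both proofs bound the cost from below by a number that is at most $6\Lambda$, so we may assume that the strategy costs less than $6\Lambda$.

**Proof of Theorem 2.1.** Take $m=1$ and $n_j=2+\lceil8\Lambda/(\delta T\lambda_{j+1})\rceil$. Since $|I|\ge\delta T$, either alternative in (a) gives $C\ge4\Lambda$. Since $\sum_{j<T}\lambda_j\le2\Lambda/\gamma$, inequality (1) gives
$$\mathsf{Opt}\le2\Lambda+\frac{12\Lambda}{\gamma}+\frac{16\Lambda}{\delta\gamma}\le2\Lambda\Big(1+\frac{14}{\delta\gamma}\Big).$$
The ratio is therefore at least $2-28/(\delta\gamma)$. ∎

**Proof of Theorem 2.2.** Let $T=3s+2$, $m=\lceil64^{2s}\lambda\rceil$ and $\beta=160sm$. Starting from $\lambda_1=\lambda$, we define two blocks of days.

- For $1\le j\le2s$, set $\lambda_{j+1}=64\lambda_j$ and $n_j=\Lambda/(8sm\lambda_j)$.
- For $2s+1\le j\le3s+1$, set $\lambda_{j+1}=\beta\lambda_j$ and $n_j=13\Lambda/\lambda_{j+1}$.

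In the first block $\Lambda/\lambda_j$ is a multiple of $\beta$, so all the $n_j$ are integers and at least $3$. By (1),
$$\mathsf{Opt}\le2\Lambda+\frac{\Lambda}{2m}+\frac{26(s+1)\Lambda}{\beta}\le\Big(2+\frac3{4m}\Big)\Lambda .$$

An $s$-day strategy is idle on some day of the second block. The second alternative in (a) would then give $P\ge6\Lambda$. Hence $C\ge P+4\Lambda$.

The strategy is also idle on at least $s$ days of the first block. For each such day, $\lambda_{j+1}\le m$ and
$$\tfrac12(n_j-1)\lambda_{j+1}\ge16n_j\lambda_j=\frac{2\Lambda}{sm}.$$
So the second alternative in (b) gives $P\ge2\Lambda/m$. Under either alternative, then, $C\ge(4+2/m)\Lambda$. Finally,
$$\frac{4+2/m}{2+3/(4m)}\ge2+\frac1{6m}\ge2+\frac{c_s}{\lambda}.\qquad∎$$

**The Gadget.** In Steiner tree every vertex is a possible demand. The vertices added to serve the others must therefore be served too, and the edges that serve them must not create shortcuts. The next result lets us arrange this. A vertex of a digraph *dominates* a set if it has an arc to each member of the set.

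**Lemma 2.4** ([AHL+15, Theorem 4.4]). *For every $L$, there is a finite digraph with no directed cycle of length at most $3$ in which every set of at most $L$ vertices is dominated by some vertex.*

Given $k$, take such a digraph with $L=\max\{k,\lceil12m\Lambda\rceil\}$, and call its vertices *labels*. The gadget $H(k)$ has a root $\rho$. For each label $g$ it has a *center* $a_g$. For each label $g$ and *color* $i\in\{1,\dots,m\}$, it has a *hub* $h_{g,i}$ and a *tip* $t_{g,i}$. The edges are:

- *short* edges $a_gh_{g,i}$, of cost $1/m$;
- *long* edges $\rho a_g$, of cost $1$;
- for each arc $g\to g'$ and each color $i$, *long* edges $a_ga_{g'}$, $a_gh_{g',i}$ and $h_{g,i}t_{g',i}$, of cost $1$.

Let $S_g=\{a_g,h_{g,1},\dots,h_{g,m}\}$.

**Claim 2.5.** *For any set $A$ of at most $k$ vertices of $H(k)$, some tree of cost $2$ contains $\rho$ and is within distance $1$ of every vertex of $A$.*

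**Proof.** Let $g$ dominate the labels of the vertices in $A\setminus\{\rho\}$. Take the edge $\rho a_g$ and the $m$ short edges inside $S_g$. Each vertex of $A\setminus\{\rho\}$ has a long edge to $S_g$. ◀

**Claim 2.6.** *For every edge set $X$ of $H(k)$ with $c(X)\le6\Lambda$, there are $m$ vertices, called witnesses, with the following property. Let $Y$ be any edge set with $c(Y)<1/2$, and make the edges of $X\cup Y$ free. Then every witness is at distance at least $2$ from $\rho$. If also $c(X)\le m/2$, then some witness is at distance at least $2+1/m$.*

**Proof.** Call a label *touched* if some edge of $X$ has an end with that label. Since $|X|\le6m\Lambda$, at most $L$ labels are touched. Let $g^*$ dominate them. The witnesses are $t_{g^*,1},\dots,t_{g^*,m}$.

Any label with a directed walk of length at most $2$ to $g^*$ is untouched, since otherwise there would be a directed cycle of length at most $3$. Also, $Y$ contains no long edge. So a long edge is not free if one of its ends has an untouched label.

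Consider a simple path from $t_{g^*,i}$ to $\rho$. Its first edge is long, and leads to a hub $h_{g,i}$ with $g\to g^*$. The path must later leave $S_g$ by another long edge. As $g$ is untouched, neither edge is free. This proves the first assertion.

Now suppose $c(X)\le m/2$. Then $X$ has at most $m/2$ long edges, and $Y$ has fewer than $m/2$ edges. So there is a color $i$ such that $X$ meets no tip of color $i$, and $Y$ meets no hub of color $i$. For this color, the second edge of the path has three possible destinations.

1. *The center $a_g$.* This short edge is in neither $X$ nor $Y$. It adds $1/m$ to the two long edges already counted.
2. *A tip of color $i$.* The next edge is also long, and is not free by the choice of $i$. The path costs at least $3$.
3. *A center $a_{g'}$ with $g'\to g\to g^*$.* Then $g'$ is untouched, and the path must leave $S_{g'}$ by a third long edge that is not free. The path costs at least $3$. ◀

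**Completing the Proof of Lemma 2.3.** We build the graph backwards in time. Set $k_T=2$. For $j=T-1,\dots,1$, set
$$k_j=m\sum_{i=1}^{T-1}n_i+\sum_{i=j+1}^{T-1}|U_i|,$$
let *part $j$* consist of $n_j$ copies of $H(k_j)$, and let $U_j$ be its set of non-root vertices. Identify the roots of all copies in all parts. For Steiner forest, the demands are the pairs $\{v,\rho\}$ with $v\neq\rho$, and we refer to such a pair by $v$. Since $|U_1|>k_1$, we have $k_0>k_1>\dots>k_T$.

The following strategy proves (1).

> On each day $j\in\{1,\dots,T-1\}$, in each copy in part $j$, buy the tree of Claim 2.5 for the vertices of $A_j$ in that copy.
>
> On day $T$, connect each of the at most two remaining demands to these trees, at base cost at most $1$ each.

Now fix a strategy of cost less than $6\Lambda$. We construct a sequence against it. At the start of day $j\in\{1,\dots,T-1\}$, consider each copy in part $j$. Let $X$ be the set of edges bought in that copy so far, and choose $m$ witnesses by Claim 2.6. Reveal a set $A_j$ that contains all witnesses chosen so far and all of $U_{j+1},\dots,U_{T-1}$, padded arbitrarily to size $k_j$. Every witness then lies in all of $A_1,\dots,A_{T-1}$.

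For a copy in part $j$, let $Y$ be the set of edges bought in it on days $j,\dots,T-1$. Call the copy *open* if $c(Y)<1/2$, and *wide open* if in addition $c(X)\le m/2$. We choose $A_T$ as follows.

- If two copies are wide open, take from each a witness at distance at least $2+1/m$.
- Otherwise, if two copies are open, take a witness from each.
- Otherwise, choose $A_T$ arbitrarily.

Different copies meet only at $\rho$, so both chosen witnesses must be connected to $\rho$. Thus two open copies force $C\ge P+4\Lambda$, and two wide open copies force $C\ge P+(4+2/m)\Lambda$.

Let $j\in I$. In part $j$, the edges of $Y$ were bought at inflation at least $\lambda_{j+1}$. So each copy in part $j$ that is not open contributes at least $\lambda_{j+1}/2$ to $P$. Each copy that is not wide open contributes at least $\min\{\lambda_{j+1},m\}/2$. If at most one copy is open, summing these contributions gives the second alternative in (a). If at most one copy is wide open, it gives the second alternative in (b). ∎

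## 3 Multistage Robust Steiner Tree

We now match the lower bound for Steiner tree.

**Theorem 3.1.** *Every Steiner tree instance has a strategy that buys on two fixed days and costs at most $(2+2/\lambda_1)\,\mathsf{Opt}$. A two-day strategy of cost at most $4\,\mathsf{Opt}$ can be found in polynomial time.*

The following setup is shared by all three problems. Fix an optimal strategy $(\phi^*_0,\dots,\phi^*_T)$, and let
$$R=\mathsf{Opt}-c(\phi_0^*),\qquad K=\min_{1\le j\le T}\lambda_jk_j.$$
Let $j^*$ attain the minimum. If every demand can be served at base cost at most $\tau$ after day $0$, then serving all of $A_{j^*}$ on day $j^*$ costs at most $K\tau$.

The only part of our strategies that is hard to compute comes from their use of the optimal strategy. To dispense with $\phi_0^*$, insert a new day $1$ with inflation $1$ on which all $n$ demands are shown. This day is equivalent to day $0$, so $\mathsf{Opt}$ is unchanged, and now some optimal strategy has $\phi_0^*=\emptyset$. Our polynomial-time bounds are obtained from this instance, in which $\lambda_1=1$.

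**A Random Scenario Sequence.** Let $Z$ be a set of $q\geq1$ demands. Order it uniformly at random, and let $Z_j$ be its first $\min\{k_j,q\}$ elements. Reveal $A_j=Z_j$ if $k_j\le q$, and a fixed superset of $Z$ otherwise. Define
$$x_e=\sum_{j\ge1}\lambda_j\Pr[e\in\phi_j^*],\qquad \mu=\min\{\lambda_1,K/q\}.$$

**Lemma 3.2.** *We have $\sum_ec_ex_e\le R$. For every $z\in Z$ and $F\subseteq E$,*
$$x(F)\ge\mu\cdot\Pr[\text{an edge of }F\text{ is bought after day }0\mid z\in Z_T].$$

**Proof.** The sum $\sum_ec_ex_e$ is the expected payment after day $0$, so it is at most $R$.

Let $p_j=\Pr[z\in Z_j]=\min\{1,k_j/q\}$, so that $\lambda_jp_j\ge\mu$. Let $\mathcal E_j$ be the event that an edge of $F$ is bought on day $j$. This event is determined by $Z_1,\dots,Z_j$. Given any such history with $z\in Z_j$, the probability that $z\in Z_T$ is $p_T/p_j$. Hence
$$\Pr[\mathcal E_j\mid z\in Z_T]=\Pr[\mathcal E_j\mid z\in Z_j]\le\Pr[\mathcal E_j]/p_j.$$
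It follows that $x(F)\ge\sum_j\lambda_j\Pr[\mathcal E_j]\ge\mu\sum_j\Pr[\mathcal E_j\mid z\in Z_T]$. A union bound finishes the proof. ∎

**The Strategy.** Let $d$ denote shortest-path distance when the edges of $\phi_0^*$ are free, and let $\mathsf{MST}(Z)$ be the cost of a minimum spanning tree on $Z$ under $d$. Let $q=\min\{n,\lceil K/\lambda_1\rceil\}\ge2$. Choose a set $Z$ of $q$ vertices by repeatedly adding a vertex farthest from those already chosen, as in [Gon85].

> On day $0$, buy $\phi_0^*$ and the paths of a minimum spanning tree on $Z$.
>
> On day $j^*$, connect each vertex of $A_{j^*}$ to its nearest vertex in $Z$.

**Lemma 3.3.** *For any set $Z$ of $q\ge2$ vertices, $R\ge\frac{\mu q}{2(q-1)}\,\mathsf{MST}(Z)$.*

This lemma implies Theorem 3.1. If $n\le K/\lambda_1$, then $Z=U$ and $\mu=\lambda_1$. So $\mathsf{MST}(Z)\le2R/\lambda_1$, and nothing is needed on day $j^*$.

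Otherwise $\mu=K/q$, and
$$\mathsf{MST}(Z)\le\frac{2(q-1)R}{K}\le\frac{2R}{\lambda_1}.$$
Let $\tau=\max_vd(v,Z)$. The vertices of $Z$ are pairwise at distance at least $\tau$, so $(q-1)\tau\le\mathsf{MST}(Z)$. This gives $K\tau\le2R$. The total cost is at most $c(\phi_0^*)+(2+2/\lambda_1)R$, as required.

**Proof of Lemma 3.3.** We use the standard moat packing of [AKR95, GW95]. For $t\ge0$, let $\Pi_t$ be the set of components of the graph on $Z$ that joins vertices at distance at most $2t$. For $B\in\Pi_t$, let $S_{B,t}=\{v:d(v,B)\le t\}$. For fixed $t$ these sets are disjoint, and $S_{B,t}\cap Z=B$. No edge of $\phi_0^*$ leaves any of them.

Fix $z\in B$ and condition on $z\in Z_T$. A random second element of $Z_T$ is uniform on $Z\setminus\{z\}$. If it lies outside $B$, an edge of $\partial S_{B,t}$ must be bought after day $0$. By Lemma 3.2,
$$\sum_{B\in\Pi_t}x(\partial S_{B,t})\ge\mu\sum_{B\in\Pi_t}\frac{q-|B|}{q-1}=\frac{\mu q}{q-1}\,(|\Pi_t|-1). \tag{2}$$

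We claim that every edge $e=uv$ satisfies
$$\int_0^\infty|\{B\in\Pi_t:e\in\partial S_{B,t}\}|\,dt\le c_e. \tag{3}$$
Say $a=d(u,Z)\le b=d(v,Z)$, so that $b\le a+c_e$. The integrand is $0$ for $t<a$, is $1$ for $a\le t<b$, and is always at most $2$. Once $2t\ge a+b+c_e$, both ends lie in the same set and the integrand is $0$. So the integral is at most $(b-a)+(a-b+c_e)=c_e$.

Now integrate (2) over $t$. By (3), the left side is at most $\sum_ec_ex_e\le R$. Kruskal's algorithm shows that $\int_0^\infty(|\Pi_t|-1)\,dt=\mathsf{MST}(Z)/2$, which gives the lemma. ∎

## 4 Multistage Robust Minimum Cut

We next show that Theorem 2.1 has no counterpart for minimum cut, with any constant greater than $1$ in place of $2$.

**Theorem 4.1.** *Every minimum cut instance with $\lambda_1\ge2$ has a strategy that buys on two fixed days and costs at most $(1+O(1/\log\lambda_1))\,\mathsf{Opt}$. For arbitrary $\lambda_1$, a two-day strategy of cost $O(\mathsf{Opt})$ can be found in polynomial time.*

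Delete the edges of $\phi_0^*$. Let $f(Z)$ be the minimum cost of separating $Z$ from $\rho$ in the remaining graph. We may assume $R>0$, since otherwise all later purchases are free and can be made on day $0$. For an integer $b\ge4$, define
$$\tau=\frac{b+7}{b-3}\cdot\frac RK,\qquad N=\{v\neq\rho:f(v)\ge\tau\},\qquad C_b=b(b+3)2^b.$$

> On day $0$, buy $\phi_0^*$ and a minimum cut between $N$ and $\rho$.
>
> On day $j^*$, cut off each vertex of $A_{j^*}\setminus N$ separately.

We need to know that, if $N$ is expensive to cut off, then a few of its vertices can together send nearly $\tau$ units of flow each. Gupta, Nagarajan and Ravi [GNR14] used tree packing to prove such a statement with a constant-factor loss. The next lemma makes the loss tend to zero.

**Lemma 4.2.** *Let $b\ge4$ and $q\ge1$ be integers, and let $\tau>0$ be rational. Suppose $f(v)\ge\tau$ for all $v\in N$, and $f(N)\ge C_bq\tau$. Then some $Z\subseteq N$ with $|Z|\le q$ has $f(Z)\ge\frac{b-3}{b+6}\,q\tau$.*

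We first derive Theorem 4.1. Let $q=\lceil K/\lambda_1\rceil\le2K/\lambda_1$, and take any nonempty demand set $Z$ with $|Z|\le q$. Decompose a maximum flow from $Z$ to $\rho$ into paths. A path that starts at $z$ must be cut after day $0$ whenever $z\in Z_T$. By Lemma 3.2, each path has $x$-length at least $\min\{\lambda_1,K/|Z|\}\ge K/q$. Therefore $R\ge(K/q)f(Z)$.

By the choice of $\tau$, the conclusion of Lemma 4.2 cannot hold. So $f(N)<C_bq\tau$, and our strategy costs at most
$$c(\phi_0^*)+C_bq\tau+K\tau\le c(\phi_0^*)+\frac{b+7}{b-3}\Big(1+\frac{2C_b}{\lambda_1}\Big)R.$$
Taking $b=\max\{4,\lfloor\frac12\log_2\lambda_1\rfloor\}$ proves the first assertion. For the second, pass to the instance with $\phi_0^*=\emptyset$. Try each of the at most $n+1$ threshold sets $N$, and keep the one minimizing $f(N)+K\max_{v\notin N}f(v)$.

**Proof of Lemma 4.2.** Scale the costs so that $\tau=1$. Let $y_v\geq0$ be the amount sent by $v\in N$ in a maximum flow from $N$ to $\rho$. Then $y(N)=f(N)$, and $y(W)\le c(\partial W)$ whenever $\rho\notin W$. Split each $y_v$ into *atoms* of mass at most $1$.

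Draw $q$ atoms independently, with probabilities proportional to their masses. Let $Z$ be the set of vertices that own these samples. Let $W\supseteq Z$ be the source side of a minimum cut, so that $c(\partial W)=f(Z)$.

We use a theorem of Bang-Jensen, Frank and Jackson [BFJ95]: an Eulerian digraph has $M$ arc-disjoint arborescences rooted at $\rho$, each containing every vertex that can be reached from $\rho$ by $M$ arc-disjoint paths. Let $M$ be a common denominator of the costs, and replace each edge $e$ by $Mc_e$ arcs in each direction. We obtain $M$ trees that contain $N\cup\{\rho\}$ and do not depend on the samples.

For each such tree $\mathcal T$, let $\kappa_{\mathcal T}$ be the number of components that $W$ induces in it. Each component is entered by an arc of $\mathcal T$. Averaging over the trees gives
$$\operatorname{avg}\kappa_{\mathcal T}\le f(Z),\qquad\operatorname{avg}|\partial_{\mathcal T}W|\le2f(Z). \tag{4}$$

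Fix one tree $\mathcal T$. Expand each vertex into a subtree, so that all degrees are at most $3$ and the atoms are distinct leaves. Only these leaves carry mass. Expanding $W$ in the same way preserves $\kappa_{\mathcal T}$, $|\partial_{\mathcal T}W|$ and $y(W)$. For atoms $u,v$ joined by the path $Q$, define
$$\omega(u,v)=y(Q)+\sum_B\min\{1,y(B)\},$$
where $B$ ranges over the components left after deleting the vertices of $Q$. Note that $\omega(v,v)\le2$.

**Claim 4.3.** *For every atom $v$, the atoms $u$ with $\omega(u,v)\le b$ have total mass at most $(b+3)2^b$.*

**Proof.** Root the tree at $v$, so that each vertex has at most two children. Call a vertex *heavy* if it is $v$ or its subtree has mass greater than $1$, and *light* otherwise. A *fork* is a vertex with two heavy children. The *load* of a heavy vertex is the total mass in the subtrees of its light children, which is at most $2$.

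An atom $u\ne v$ is counted in the load of the last heavy vertex $a$ on the path from $v$ to $u$. Each proper ancestor of $a$ contributes $1$ to $\omega(u,v)$ if it is a fork, and contributes its load otherwise. So if $\omega(u,v)\le b$, the proper ancestors of $a$ include at most $b$ forks and have total load at most $b$.

The heavy vertices with these two properties form a rooted subtree with at most $2^b$ leaves. Each of its root-to-leaf paths has total load at most $b+2$. Counting $v$ itself, the mass in question is at most $1+(b+2)2^b$. ◀

Call a sample $v$ *isolated* if $\omega(u,v)>b$ for each of the other $q-1$ samples $u$. Isolated samples occupy distinct leaves. Let $q_{\mathcal T}$ be their number. By Claim 4.3 and $y(N)\ge C_bq$, a sample fails to be isolated with probability at most $1/b$. So $\mathbb E[q_{\mathcal T}]\ge q(1-1/b)$.

**Claim 4.4.** $q_{\mathcal T}\le\kappa_{\mathcal T}+\frac2b\big(y(W)+|\partial_{\mathcal T}W|+q\big)$.

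**Proof.** In each component induced by $W$, pair up all but at most one of the isolated samples, minimizing the total number of edges on the connecting paths. These paths are edge-disjoint, since two overlapping paths could be re-paired using fewer edges. They are also vertex-disjoint, since their ends are distinct leaves and all degrees are at most $3$. Their total number $p$ satisfies $(q_{\mathcal T}-\kappa_{\mathcal T})/2\le p\le q/2$.

By deleting at most $p$ edges, split the components that contain paths into connected pieces with one path each. Consider a piece $S$, with path $Q$ from $u$ to $v$. Each component $B$ of $\mathcal T-Q$ either lies inside $S$ or contains the outer end of an edge leaving $S$. Hence
$$b<\omega(u,v)\le y(S)+|\partial_{\mathcal T}S|.$$
Summing over the pieces gives $bp\le y(W)+|\partial_{\mathcal T}W|+2p$. The claim follows from the two bounds on $p$. ◀

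Average Claim 4.4 over the trees, and use (4) together with $y(W)\le f(Z)$. Taking expectations,
$$q\Big(1-\frac1b\Big)\le\Big(1+\frac6b\Big)\mathbb E[f(Z)]+\frac{2q}b .$$
Thus $\mathbb E[f(Z)]\ge\frac{b-3}{b+6}\,q$, which proves Lemma 4.2. ∎

## 5 Multistage Robust Steiner Forest

Finally, we show that the lower bound for Steiner forest is within a factor $2+o(1)$ of the truth as $\lambda_1$ grows.

**Theorem 5.1.** *Every Steiner forest instance has a strategy that buys on two fixed days and costs at most $(4+12/\lambda_1)\,\mathsf{Opt}$. A two-day strategy of cost at most $16\,\mathsf{Opt}$ can be found in polynomial time.*

Let $d$ be as in Section 3, and let $\tau=4R/K$. We use a version of the net construction in [GNR14]. It maintains a set of selected pairs, a set of *centers* and a set of *links*, all initially empty. The *current distance* is the distance under $d$ after identifying the two ends of every selected pair and every link.

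While some pair has current distance greater than $\tau$, select it and process its two ends in turn. If an end is within $d$-distance $\tau/2$ of a center, link it to that center. Otherwise, make it a center. When no such pair remains, use the following strategy.

> On day $0$, buy $\phi_0^*$, a shortest path for each link, and a Steiner forest for the selected pairs computed as in [AKR95, GW95].
>
> On day $j^*$, connect each pair of $A_{j^*}$ as cheaply as possible.

**Lemma 5.2.** *For any threshold $\tau\ge4R/K$, at most $2K/\lambda_1$ pairs are selected.*

Assume the lemma, and apply Lemma 3.2 to the selected pairs, if there are any. Then $\mu\ge\lambda_1/2$, and $x/\mu$ is feasible for the cut relaxation of Steiner forest with $\phi_0^*$ contracted. The algorithm of [AKR95, GW95] pays at most twice the value of this relaxation, so the forest costs at most $4R/\lambda_1$. The links cost at most $2K\tau/\lambda_1=8R/\lambda_1$. Day $j^*$ costs at most $K\tau=4R$. This proves the first assertion of Theorem 5.1.

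For the second assertion, pass to the instance with $\phi_0^*=\emptyset$, and scale the costs to integers. With ties broken consistently, the construction depends only on $\lfloor\tau\rfloor$. Call an integer threshold *good* if it selects at most $2K$ pairs. By Lemma 5.2, every integer threshold that is at least $\lfloor4R/K\rfloor$ is good. Binary search finds a good threshold that is either zero or has a predecessor that is not good. This threshold is at most $4R/K$, so the same cost bounds apply.

**Proof of Lemma 5.2.** Group the centers according to which ones have been identified. A selected pair that creates a center adds at most one group. A selected pair that creates no center merges two groups, since otherwise its current distance would have been at most $\tau$. So at least half of the selected pairs create a center.

Suppose that $q=\lceil K/\lambda_1\rceil$ pairs create centers, and choose one center from each. These centers are pairwise more than $\tau/2$ apart, and each is more than $\tau$ from its partner. So there is an $r>\tau/4$ such that, for all $t<r$, the balls of radius $t$ around them are the moats of Section 3, and each ball separates its pair.

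Apply Lemma 3.2 to these $q$ pairs. The boundary of each ball has $x$-value at least $K/q$. Integrating over $t<r$ and using (3) gives $R\ge Kr>K\tau/4\ge R$, a contradiction. Hence at most $2(q-1)\le2K/\lambda_1$ pairs are selected. ∎

## References

- **[AHL+15]** Y. Anbalagan, H. Huang, S. Lovett, S. Norin, A. Vetta, H. Wu. Large supports are required for well-supported Nash equilibria. arXiv:1504.03602, 2015.
- **[AKR95]** A. Agrawal, P. Klein, R. Ravi. When trees collide: an approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* 24, 1995.
- **[BFJ95]** J. Bang-Jensen, A. Frank, B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.* 8, 1995.
- **[DGRS05]** K. Dhamdhere, V. Goyal, R. Ravi, M. Singh. How to pay, come what may: approximation algorithms for demand-robust covering problems. FOCS 2005.
- **[Erd63]** P. Erdős. On a problem in graph theory. *Math. Gazette* 47, 1963.
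- **[FJMM07]** U. Feige, K. Jain, M. Mahdian, V. Mirrokni. Robust combinatorial optimization with exponential scenarios. IPCO 2007.
- **[GGR06]** D. Golovin, V. Goyal, R. Ravi. Pay today for a rainy day: improved approximation algorithms for demand-robust min-cut and shortest path problems. STACS 2006.
- **[GNR14]** A. Gupta, V. Nagarajan, R. Ravi. Thresholded covering algorithms for robust and max-min optimization. *Math. Program.*, 2014. arXiv:0912.1045.
- **[GNV13]** A. Gupta, V. Nagarajan, V. V. Vazirani. Thrifty algorithms for multistage robust optimization. arXiv:1302.5445, 2013.
- **[Gon85]** T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
- **[GPRS04]** A. Gupta, M. Pál, R. Ravi, A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. STOC 2004.
- **[GW95]** M. Goemans, D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
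- **[Hai73]** J. Haight. Difference covers which have small $k$-sums for any $k$. *Mathematika* 20, 1973.
- **[KKMS08]** R. Khandekar, G. Kortsarz, V. Mirrokni, M. Salavatipour. Two-stage robust network design with exponential scenarios. ESA 2008.
- **[WER26]** C. Wang, A. S. Estes, J.-P. P. Richard. Balancing adaptability and predictability: K-revision multistage stochastic programming. arXiv:2601.12166, 2026.
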